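# Low-Rank and Joint-Sparse Recovery: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Golbabaee and Vandergheynst (arXiv:1211.5058) asserts that three convex programs combining the nuclear and $\ell_2/\ell_1$ norms stably recover all $n_1\times n_2$ matrices of rank $r$ with $k$ nonzero rows, provided a restricted isometry constant satisfies $\delta_{6r,2k}<1/7$. This statement is false, so it has no proof at full strength. We give an explicit counterexample. We then give a short proof of the entire conclusion, for all three programs, under the hypothesis $\delta_{6r,2k}<1/(7\sqrt q)$, where $q=\lceil\min\{k/(3r),\,n_2/(3r),\,n_1/k\}\rceil$. The new threshold is optimal up to a constant among conditions involving only $r$ and $k$, and up to a factor $O(\sqrt{\log(2q)})$ for each fixed matrix size.

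## I. Introduction

Consider an $n_1\times n_2$ matrix $X$ of rank $r$ with only $k$ nonzero rows. Once these rows are located, about $r(k+n_2)$ numbers describe it. Each of its two structures has a standard convex penalty, and Golbabaee and Vandergheynst [1] proposed to use both penalties together. Their main result [1, Theorem 2] states that this succeeds whenever the sampling operator is a near isometry on matrices having *both* structures. Three questions arise:

- Is that hypothesis sufficient?
- If not, how small must the isometry constant be?
- Can the error bound be proved without the doubly indexed error decomposition of [1]?

The first answer is no. We therefore do not prove the theorem as printed: we refute it and prove a corrected version. The correction is governed by the integer

$$
q\triangleq\Big\lceil\min\Big\{\frac{k}{3r},\ \frac{n_2}{3r},\ \frac{n_1}{k}\Big\}\Big\rceil. \tag{1}
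$$

When the threshold $1/7$ is replaced by $1/(7\sqrt q)$, the conclusion holds with the same programs, parameters and error terms. Some such loss is unavoidable whenever $q$ is large. The proof treats the three programs together and needs one elementary lemma about vectors.

### A. Paper Organization

Section II discusses earlier work, and Section III recalls the convex programs. Section IV states the results and locates the errors in the original argument. Section V contains the proofs.

### B. Notations

For a matrix $M$, let $\rho(M)$ be the vector of Euclidean norms of its rows, and $\sigma(M)$ the vector of its singular values in decreasing order. Thus $\|M\|_{2,1}=\|\rho(M)\|_1$ and $\|M\|_*=\|\sigma(M)\|_1$. The set of indices of nonzero rows is $\operatorname{supp}(M)$. The matrix $M_T$ is obtained by setting the rows outside $T$ to zero. For a vector $v$, $\|v\|_{(s)}$ is the Euclidean norm of its $s$ entries of largest magnitude, with zeros appended if necessary.

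Let $\Sigma_{s,l}$ be the set of matrices of rank at most $s$ with at most $l$ nonzero rows. An index $\infty$ removes the corresponding restriction. Define the norm

$$
|M|_{s,l}\triangleq\max_{Z\in\Sigma_{s,l},\ \|Z\|_F=1}\langle M,Z\rangle=\max_{T,Q}\|M_TQ\|_F, \tag{2}
$$

where $|T|\le l$ and $Q$ is an orthogonal projector of rank at most $s$. The two maxima agree because $Z\in\Sigma_{s,l}$ exactly when $Z=Z_TQ$ for such a pair. In particular,

$$
|M|_{\infty,l}=\|\rho(M)\|_{(l)},\qquad |M|_{s,\infty}=\|\sigma(M)\|_{(s)}.
$$

For both $\phi=\rho$ and $\phi=\sigma$ we have

$$
\langle M,M'\rangle\le\langle\phi(M),\phi(M')\rangle, \tag{3}
$$

$$
\|\phi(M)-\phi(M')\|_1\le\|\phi(M\pm M')\|_1. \tag{4}
$$

For $\rho$ these are the Cauchy–Schwarz and triangle inequalities, applied row by row. For $\sigma$ they are the classical inequalities of von Neumann and Mirsky [2].

## II. Compressed Sensing with One or Two Structures

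*1) Acquisition Model.* The observations are $y=\mathcal A(X)+z$, where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear and $\|z\|_2\le\varepsilon$.

*2) Recovery with One Norm.* The restricted isometry property (RIP) on all joint-sparse matrices guarantees recovery by $\ell_2/\ell_1$ minimization [3]. Gaussian operators have this Block-RIP when $m\gtrsim k\log(n_1/k)+kn_2$. The RIP on all low-rank matrices guarantees recovery by nuclear norm minimization, and this Rank-RIP holds when $m\gtrsim r(n_1+n_2)$ [4].

*3) Recovery with Both Norms.* Oymak, Jalali, Fazel, Eldar and Hassibi [5] proved that, for Gaussian measurements, combining norms gives no improvement in order over the better single norm; see also [6]. For matrices with comparable nonzero row norms and comparable nonzero singular values, their lower bound is

$$
m\gtrsim\min\{kn_2,\ r(n_1+n_2)\}. \tag{5}
$$

In contrast, the RIP used in [1] already holds for $m\gtrsim k\log(n_1/k)+r(k+n_2)$. This is [1, Theorem 1], which we do not dispute. For $r=1$, $n_2=k$ and $n_1=k^2$, the two counts are of order $k^2$ and $k\log k$. The failure of [1, Theorem 2] is therefore implicit in [5], the closest earlier work. What we add is a deterministic counterexample, the corrected theorem and its near-optimality. Traonmilin and Gribonval [7] give admissible RIP constants for arbitrary cones and regularizers through a variational formula, which our argument does not use.

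*4) Origin of the Techniques.* Part (i) of Lemma 1 below is the usual sorted-block estimate [8]. Part (ii) is a variant of an inequality of Cai, Wang and Xu [9]. Using Mirsky's inequality to reduce matrix recovery to vector estimates follows Oymak, Mohan, Fazel and Hassibi [10]. The products $M_TQ$ and restricted bounds on $I-\mathcal A^*\mathcal A$ also appear in analyses of hard thresholding [11]. Our counterexample uses DeVore's polynomial matrices [12] and, like the examples of Davies and Gribonval [13], an operator with a one-dimensional kernel.

## III. Low-Rank and Joint-Sparse Recovery Programs

The three programs of [1] optimize over matrices $Z$ satisfying $\|y-\mathcal A(Z)\|_2\le\varepsilon$:

- **(a)** minimize $\|Z\|_{2,1}$ subject to $\|Z\|_*\le\tau$;
- **(b)** minimize $\|Z\|_*$ subject to $\|Z\|_{2,1}\le\gamma$;
- **(c)** minimize $\|Z\|_{2,1}+\lambda\|Z\|_*$.

The *prescribed parameters* are $\tau=\|X\|_*$, $\gamma=\|X\|_{2,1}$ and $\lambda=\sqrt{k/(2r)}$. With these choices $X$ is feasible and minimizers exist. Every minimizer $\widehat X$ of any of the three programs satisfies

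$$
\frac{\|\widehat X\|_{2,1}}{\sqrt k}+\frac{\|\widehat X\|_*}{\sqrt{2r}}
\le\frac{\|X\|_{2,1}}{\sqrt k}+\frac{\|X\|_*}{\sqrt{2r}},
\qquad \|\mathcal A(\widehat X-X)\|_2\le2\varepsilon. \tag{6}
$$

Indeed, in (a) and (b) neither norm of $\widehat X$ exceeds that of $X$, and in (c) the first inequality compares objective values. We use nothing about $\widehat X$ beyond (6).

## IV. Theoretical Guarantees and Their Limits

### A. The RIP and the Original Claim

**Definition 1.** The constant $\delta_{s,l}$ is the least $\delta\ge0$ such that

$$
\big|\,\|\mathcal A(Z)\|_2^2-\|Z\|_F^2\,\big|\le\delta\|Z\|_F^2\qquad\text{for all }Z\in\Sigma_{s,l}.
$$

Given an arbitrary matrix $X$ and any $X_{r,k}\in\Sigma_{r,k}$, put $T_0=\operatorname{supp}(X_{r,k})$ and

$$
\Delta\triangleq\frac{\|X-X_{T_0}\|_{2,1}}{\sqrt k}+\frac{\|X-X_{r,k}\|_*}{\sqrt{2r}}.
$$

The claim of [1, Theorem 2] is that, if $\delta_{6r,2k}<1/7$, then (a), (b) and (c) with the prescribed parameters satisfy

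$$
\|\widehat X-X\|_F\le\kappa_0'\Delta+\kappa_1'\varepsilon, \tag{7}
$$

where $\kappa_0',\kappa_1'$ depend only on the RIP constant. In particular, every $X\in\Sigma_{r,k}$ would be recovered exactly from noiseless data.

**Theorem 1 (Counterexample).** *Let $5\sqrt{r/k}\le t<1$. Let $p\ge4k$ be prime, $n_1\ge p^3+k$ and $n_2\ge p^2$. Let $X\in\Sigma_{r,k}$ have $k$ rows of norm $1/\sqrt k$. Then there are a linear map $\mathcal A$ and a matrix $Y$, with support disjoint from that of $X$, such that*

$$
\delta_{6r,2k}\le\frac{15}{t}\sqrt{\frac rk},\qquad
\mathcal A(Y)=\mathcal A(X),\qquad
\|Y\|_{2,1}\le t\|X\|_{2,1},\qquad
\|Y\|_*\le t\|X\|_*.
$$

Take $t=1/2$, $k>210^2r$ and $\varepsilon=0$. Then $\delta_{6r,2k}<1/7$. Whenever $X$ is feasible for one of the programs, $Y$ is feasible too and has a strictly smaller objective. Hence $X$ is not a minimizer for any $\tau,\gamma,\lambda\ge0$. **All three parts of [1, Theorem 2], and its exact recovery corollary, are false.**

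Changing the decoder does not rescue (7). A decoder obeying (7) for all data matrices must return $X$ from $y=\mathcal A(X)$. Its error on the data matrix $Y$ is then $\|X-Y\|_F\ge1$. Use $sX$ as the approximant of $Y$ and let $s\downarrow0$. Since $\|X\|_{2,1}=\sqrt k$ and $\|X\|_*\le\sqrt r$, the limit of $\Delta$ is at most $2t$, so $\kappa_0'\ge1/(2t)$. For large $k/r$, the choice $t=150\sqrt{r/k}$ gives $\delta_{6r,2k}\le1/10$ but forces $\kappa_0'\ge\sqrt{k/r}/300$.

Two steps in [1, Section V-B] are invalid.

1. The bound on the sum $\mathcal S$ uses $\sum_i\|\overline H_i\|_*\le\|\overline H\|_*$ for disjoint row blocks $\overline H_i$ of $\overline H$. For the two rows of $(1,1)^T$ this reads $2\le\sqrt2$.
2. Lemma 2 there asserts a splitting $B=B_1+B_2$ with $B_1$ supported on $\operatorname{supp}(A)$ and $AB_2^T=0$. If $A=e_1e_1^T$ and $B=e_2e_1^T$, the second row of $B_2$ must be $e_1^T$, and so $AB_2^T\ne0$.

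### B. Corrected Reconstruction Error Bounds

**Theorem 2 (Corrected theorem).** *Let $q$ be given by (1), and suppose*

$$
\delta\triangleq\delta_{6r,2k}<\frac1{7\sqrt q}.
$$

*Let $X$ be any matrix, $X_{r,k}\in\Sigma_{r,k}$ and $\|z\|_2\le\varepsilon$. Then every minimizer of (a), (b) or (c) with the prescribed parameters satisfies*

$$
\|\widehat X-X\|_F\le\frac{4\Delta+15\varepsilon}{1-7\sqrt q\,\delta}. \tag{8}
$$

*In particular, all matrices in $\Sigma_{r,k}$ are recovered exactly when $\varepsilon=0$.*

For $q=1$ this is the original statement, including its threshold. The same proof keeps the threshold $1/7$ for every $q$ if either restriction is dropped from the RIP.

**Corollary 1.** *If $\delta\triangleq\min\{\delta_{\infty,2k},\delta_{6r,\infty}\}<1/7$, then (8) holds with $q$ replaced by $1$.*

By the results recalled in Section II, the programs therefore succeed with

$$
m\gtrsim\min\{k\log(n_1/k)+kn_2,\ r(n_1+n_2)\}
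$$

Gaussian measurements. This agrees with (5) apart from the term $k\log(n_1/k)$.

### C. Optimality of the Threshold

For $r\le k$ we have $q\le k/r$, so $\delta_{6r,2k}<\frac17\sqrt{r/k}$ is sufficient for every matrix size. For $k\ge100r$, Theorem 1 shows that $\delta_{6r,2k}\le30\sqrt{r/k}$ is not. The best threshold depending only on $r$ and $k$ thus has order $\sqrt{r/k}$. The next result treats each matrix size separately.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $n_1,n_2,r,k$ with $q\ge4$, there are $X\in\Sigma_{r,k}$ and $\mathcal A$ with*

$$
\delta_{6r,2k}\le\frac{C}{\sqrt q}\sqrt{1+\frac{\log q}{r}}
$$

*such that $X$ minimizes none of (a), (b), (c) for $y=\mathcal A(X)$ and $\varepsilon=0$, whatever the parameters.*

Consequently, a fixed positive threshold on $\delta_{6r,2k}$ suffices for a family of problem sizes if and only if $q$ is bounded on that family.

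## V. Proofs

### A. Proof of Theorem 1

We begin with a construction that also serves for Theorem 3. Let $X$ have exactly $k$ nonzero rows, each of norm $1/\sqrt k$. Let $F$ have rank at most $d$ and exactly $N\ge k$ nonzero rows, each of norm $1$ and lying outside $\operatorname{supp}(X)$. For $0<t<1$ define

$$
Y=\frac{t\sqrt k}{N}F,\qquad
\mathcal A(Z)=Z+\frac{\langle F,Z\rangle}{t\sqrt k}\,(X-Y), \tag{9}
$$

where the output is read as a vector in $\mathbb R^{n_1n_2}$. (The claim in [1] places no restriction on $m$.)

Since $\langle F,X\rangle=0$ and $\langle F,Y\rangle=t\sqrt k$, we have $\mathcal A(X)=X=\mathcal A(Y)$. Moreover,

$$
\|Y\|_{2,1}=t\sqrt k=t\|X\|_{2,1},\qquad
\|Y\|_*\le\sqrt d\,\|Y\|_F=t\sqrt{kd/N}. \tag{10}
$$

Also $\|X-Y\|_F^2=1+t^2k/N\le2$. Hence every $Z\in\Sigma_{6r,2k}$ satisfies $\|\mathcal A(Z)-Z\|_F\le\eta\|Z\|_F$, where

$$
\eta\triangleq\frac{\sqrt2\,|F|_{6r,2k}}{t\sqrt k},
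\qquad\text{and therefore}\qquad
\delta_{6r,2k}\le2\eta+\eta^2. \tag{11}
$$

It remains to choose $F$. Index $N=p^3$ rows by the polynomials $g$ of degree at most two over $\mathbb F_p$, and $d=p^2$ columns by the points of $\mathbb F_p^2$. Let row $g$ be $p^{-1/2}$ times the indicator of the graph of $g$, and let all other entries of $F$ be zero.

These rows have norm $1$. Distinct graphs share at most two points, so distinct rows have inner product in $[0,2/p]$. The Gram matrix of any $2k$ rows therefore has row sums, and hence eigenvalues, at most $1+4k/p\le2$. It follows that $|F|_{6r,2k}\le\sqrt{12r}$.

Thus $\eta\le5t^{-1}\sqrt{r/k}\le1$, and (11) gives $\delta_{6r,2k}\le3\eta\le15t^{-1}\sqrt{r/k}$. Finally, (10) gives $\|Y\|_*\le t\sqrt{k/p}\le t\le t\|X\|_*$. ∎

### B. Proof of Theorem 2

**Lemma 1.** *For nonnegative vectors $v,w$ and an integer $s\ge1$,*

$$
\text{(i)}\quad\langle w,v\rangle\le\|w\|_{(s)}\Big(\|v\|_{(s)}+\frac{\|v\|_1}{\sqrt s}\Big),
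\qquad
\text{(ii)}\quad\|v\|_2\le\|v\|_{(s)}+\frac{\|v\|_1}{4\sqrt s}.
$$

*Proof.* Order the coordinates so that $v$ is nonincreasing, and cut them into consecutive blocks of length $s$, appending zeros if needed. Put $\alpha=\|v\|_{(s)}$ and $\beta=\|v\|_1/\sqrt s$.

Every block of $v$ after the first has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$ norm of its predecessor. The Euclidean norms of the blocks thus sum to at most $\alpha+\beta$. Cauchy–Schwarz on each block gives (i).

For (ii), let $\theta=\sqrt s\,v_s\le\alpha$. Then $\sum_{i>s}v_i^2\le v_s(\|v\|_1-sv_s)=\theta\beta-\theta^2$. Since $(\theta-\beta/4)^2\ge0$,

$$
\|v\|_2^2\le\alpha^2+\theta\beta-\theta^2\le\alpha^2+\frac{\theta\beta}2+\frac{\beta^2}{16}\le\Big(\alpha+\frac\beta4\Big)^2.\qquad∎
$$

Now let $H=\widehat X-X$, and set

$$
h=|H|_{3r,k},\qquad a=\frac{\|H\|_{2,1}}{\sqrt k},\qquad b=\frac{\|H\|_*}{\sqrt{3r}},\qquad L=h+a+b.
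$$

Optimality will bound $L$ in terms of $h$, and the RIP will bound $h$ in terms of $L$.

*1) Comparing the Norms of the Error.* Let $|T|\le k$, and let $Q$ be an orthogonal projector of rank at most $3r$. Apply Lemma 1(ii) to $\sigma(H_T)$ with $s=3r$, and to $\rho(HQ)$ with $s=k$. In both cases the first term on the right is at most $h$, by (2). Also $\|H_T\|_*\le\|H\|_*$ and $\|HQ\|_{2,1}\le\|H\|_{2,1}$. Maximizing over $T$ and $Q$ gives

$$
|H|_{\infty,k}\le h+\frac b4,\qquad |H|_{3r,\infty}\le h+\frac a4. \tag{12}
$$

One more application, to $\rho(H)$, gives $\|H\|_F\le|H|_{\infty,k}+a/4\le L$.

*2) Using Optimality.* For vectors $x,v$ and an index set $S$, the triangle inequality on $S$ and on $S^c$ yields

$$
\|v\|_1\le\|x-v\|_1-\|x\|_1+2\|v_S\|_1+2\|x_{S^c}\|_1.
$$

Apply this with $(x,v,S)=(\rho(X),\rho(H),T_0)$, and then with $(\sigma(X),\sigma(H),\{1,\dots,r\})$. Inequality (4) bounds $\|x-v\|_1$ by the corresponding norm of $\widehat X=X+H$. It also gives $\sum_{i>r}\sigma_i(X)\le\|X-X_{r,k}\|_*$. Using Cauchy–Schwarz for $\|v_S\|_1$, we obtain

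$$
\begin{aligned}
\|H\|_{2,1}&\le\|\widehat X\|_{2,1}-\|X\|_{2,1}+2\sqrt k\,|H|_{\infty,k}+2\|X-X_{T_0}\|_{2,1},\\
\|H\|_*&\le\|\widehat X\|_*-\|X\|_*+2\sqrt r\,|H|_{3r,\infty}+2\|X-X_{r,k}\|_*.
\end{aligned}
$$

Divide these by $\sqrt k$ and $\sqrt{2r}$ respectively, and add. By (6), (12) and $\sqrt2\le3/2$,

$$
a+\sqrt{\tfrac32}\,b\le2|H|_{\infty,k}+\sqrt2\,|H|_{3r,\infty}+2\Delta\le\tfrac72h+\tfrac38a+\tfrac12b+2\Delta.
$$

Since $\sqrt{3/2}\ge9/8$, this gives $\frac58(a+b)\le\frac72h+2\Delta$. Hence

$$
L\le7h+4\Delta. \tag{13}
$$

*3) Using the RIP.* Choose $Z\in\Sigma_{3r,k}$ with $\|Z\|_F=1$ and $\langle Z,H\rangle=h$. Put $W=Z-\mathcal A^*\mathcal A(Z)$. For every $Z'\in\Sigma_{3r,k}$ with $\|Z'\|_F=1$ we have $Z\pm Z'\in\Sigma_{6r,2k}$, so polarization gives

$$
\langle W,Z'\rangle=\langle Z,Z'\rangle-\langle\mathcal A(Z),\mathcal A(Z')\rangle
\le\frac\delta4\big(\|Z+Z'\|_F^2+\|Z-Z'\|_F^2\big)=\delta. \tag{14}
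$$

That is, $|W|_{3r,k}\le\delta$. Let $T$ and $Q$ be as in step 1. By (1), at least one of the following cases occurs.

- If $\min\{k,n_2\}\le3rq$, the singular values of each $W_T$ fit into $q$ groups of size at most $3r$. Hence $\|W_T\|_F^2\le q\delta^2$.
- If $n_1\le kq$, the rows of each $WQ$ fit into $q$ groups of size at most $k$. Hence $\|WQ\|_F^2\le q\delta^2$.

Therefore

$$
\min\{|W|_{\infty,k},\ |W|_{3r,\infty}\}\le\sqrt q\,\delta. \tag{15}
$$

On the other hand, (3), Lemma 1(i) and (12) give both

$$
\begin{aligned}
\langle W,H\rangle&\le|W|_{\infty,k}\big(|H|_{\infty,k}+a\big)\le|W|_{\infty,k}\,L,\\
\langle W,H\rangle&\le|W|_{3r,\infty}\big(|H|_{3r,\infty}+b\big)\le|W|_{3r,\infty}\,L.
\end{aligned}
$$

Together with (6) and (15), this shows that

$$
h=\langle\mathcal A(Z),\mathcal A(H)\rangle+\langle W,H\rangle\le2\sqrt{1+\delta}\,\varepsilon+\sqrt q\,\delta L.
$$

Insert this in (13), and note that $14\sqrt{1+\delta}\le\sqrt{224}<15$. We get $(1-7\sqrt q\,\delta)L\le4\Delta+15\varepsilon$. Since $\|H\|_F\le L$, (8) follows. ∎

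*Proof of Corollary 1.* If $\delta=\delta_{\infty,2k}$, then (14) holds for all unit-norm $Z'\in\Sigma_{\infty,k}$. If $\delta=\delta_{6r,\infty}$, it holds for all unit-norm $Z'\in\Sigma_{3r,\infty}$. In either case (15) holds with $q$ replaced by $1$, and the rest of the proof is unchanged. ∎

### C. Proof of Theorem 3

We use construction (9) with $t=1/2$, $N=uk$ and $d=ur$, where $u=q-2\ge2$. By (1), $N+k\le n_1$ and $d\le\min\{k,n_2\}$.

Let the $k$ nonzero rows of $X$ run cyclically through $e_1^T/\sqrt k,\dots,e_r^T/\sqrt k$. Each of the $r$ nonzero singular values of $X$ is at least $\sqrt{\lfloor k/r\rfloor/k}\ge1/\sqrt{2r}$, so $\|X\|_*\ge\sqrt{r/2}$.

Let the nonzero block of $F$ be $E/\sqrt d$, where $E$ is an $N\times d$ matrix of signs. By (10), $\|Y\|_*\le\sqrt r/2<\|X\|_*$ and $\|Y\|_{2,1}<\|X\|_{2,1}$. Thus all three programs fail for every choice of $E$. It remains to choose $E$ so that $\eta$ in (11) is small.

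We use two standard facts about matrices with independent $\mathcal N(0,1)$ entries [14, Chapters 8 and 9].

- The expected spectral norm of such an $l\times d$ matrix is at most $\sqrt l+\sqrt d$.
- The expected maximum of $J$ functions of such a matrix, each 1-Lipschitz in the Frobenius norm, exceeds the largest of their means by at most $\sqrt{2\log J}$.

Let $G$ be such a matrix of size $N\times d$. For $|T|=2k$, the function $\|\sigma(G_T)\|_{(6r)}$ is 1-Lipschitz, and its mean is at most $\sqrt{6r}(\sqrt{2k}+\sqrt d)\le6\sqrt{rk}$. Since $\log\binom N{2k}\le2k(1+\log u)$,

$$
\mathbb E\,|G|_{6r,2k}\le6\sqrt{rk}+2\sqrt{k(1+\log u)}.
$$

Let $E$ be the entrywise sign of $G$. Then $\mathbb E[G\mid E]=\sqrt{2/\pi}\,E$, so Jensen's inequality gives $\mathbb E\,|E|_{6r,2k}\le\sqrt{\pi/2}\;\mathbb E\,|G|_{6r,2k}$. Some choice of $E$ therefore satisfies

$$
\eta\le2\sqrt\pi\,\frac{6\sqrt r+2\sqrt{1+\log u}}{\sqrt{ur}}\le\frac{C'}{\sqrt q}\sqrt{1+\frac{\log q}r}\le C',
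$$

with $C'$ an absolute constant. Here we used $q/2\le u\le q$ and $1+\log q\le q$. By (11), $\delta_{6r,2k}\le(2+C')\eta$, which proves the theorem. ∎

## VI. Conclusion

A fixed bound on $\delta_{6r,2k}$ does not ensure that combined nuclear and $\ell_2/\ell_1$ minimization recovers low-rank and joint-sparse matrices. The error bound of [1] does hold once its threshold is divided by $\sqrt q$, and it follows from applying the same vector inequalities to row norms and to singular values. For fixed matrix dimensions, our sufficient and necessary thresholds differ by a factor of order $\sqrt{1+(\log q)/r}$. We leave that gap open.

## References

[1] M. Golbabaee and P. Vandergheynst, "Compressed sensing of simultaneous low-rank and joint-sparse matrices," arXiv:1211.5058, 2012.

[2] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, Section 7.4.

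[3] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] E. J. Candès and Y. Plan, "Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements," arXiv:1001.0339.

[5] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," arXiv:1212.3753, Theorem 3.2 of the July 2014 version.

[6] M. Kliesch, S. J. Szarek and P. Jung, "Simultaneous structures in convex signal recovery – revisiting the convex combination of norms," arXiv:1904.07893.

[7] Y. Traonmilin and R. Gribonval, "Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all," arXiv:1510.00504.

[8] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 589–592, 2008.

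[9] T. T. Cai, L. Wang and G. Xu, "New bounds for restricted isometry constants," *IEEE Trans. Inf. Theory*, vol. 56, pp. 4388–4394, 2010.

[10] S. Oymak, K. Mohan, M. Fazel and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," arXiv:1103.1178.

[11] H. Eisenmann, F. Krahmer, M. Pfeffer and A. Uschmajew, "Riemannian thresholding methods for row-sparse and low-rank matrix recovery," arXiv:2103.02356.

[12] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[13] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
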